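# Width-Free Sample Complexity of Input Convex Neural Networks with Application to Depth Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Input convex neural networks (ICNNs) are a standard model for learning convex functions. Their universal approximation theorems spend one layer on each affine piece of the target, and it has remained unclear whether width can replace these layers. We show that it cannot. Our main result is a sample complexity bound that depends on neither the width, the weights, nor the activation functions. The 1-Lipschitz functions on $\mathbb R^d$ computed by ICNNs with $L$ hidden layers can be learned to excess error $\varepsilon$ from $\tilde{\mathcal O}(dL\min\{d,L\}/\varepsilon^2)$ samples. For $L\le e^{d/48}$, $\tilde\Omega(dL/\varepsilon^2)$ samples are necessary. (A tilde hides polylogarithmic factors.) As an application, approximating the maximum of $N$ numbers within $\varepsilon$ requires depth $\tilde\Omega(\varepsilon^4N^{1-48\varepsilon})$ at any width. Approximating all 1-Lipschitz convex functions on the unit ball requires depth $\varepsilon^{-(d/2-2)+o(1)}$ for fixed $d$, whereas depth $(9/\varepsilon)^{d/2}$ suffices at width one.

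## 1 Introduction

Learning a convex function is a basic task in shape-constrained regression, control and optimal transport. Input convex neural networks (Amos et al., 2017) guarantee convexity by combining nonnegative weights with convex, nondecreasing activations. They can approximate every Lipschitz convex function on a compact domain (Chen et al., 2019; Huang et al., 2021). Learning this full class takes exponentially many samples in the dimension (Bronshtein, 1976; Balázs et al., 2015), so one might expect the same of very wide ICNNs. However, the approximation theorems rely on extremely deep networks, while the networks used in applications are wide and shallow. The known depth lower bounds do not resolve this discrepancy, because they concern exact representation with rectified linear units (ReLUs). We therefore ask: *How many samples are needed to learn an ICNN of unrestricted width? How deep must an ICNN be to approximate a given convex function?*

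### 1.1 Contributions

**Generalization of input convex networks.** We obtain upper and lower bounds on their capacity.

1. *Width-free upper bounds.* The 1-Lipschitz ICNNs with $L$ hidden layers have sample complexity both $\mathcal O(dL^2/\varepsilon^2)$ and $\tilde{\mathcal O}(d^2L/\varepsilon^2)$. The Lipschitz condition concerns only the function computed by the whole network. The second bound needs it only on a ball of radius $\tilde{\mathcal O}(\sqrt d)$.

2. *Lower bounds.* For $L\le e^{d/48}$, every learner needs $\tilde\Omega(dL/\varepsilon^2)$ samples. Without a Lipschitz condition, ICNNs with $W$ parameters can have pseudo-dimension $\Omega(WL\log(W/L))$, which matches the known lower bound for unconstrained networks.

These statements concern the number of samples. They do not provide an efficient training algorithm.

**Depth needed for approximation.** A class of small capacity cannot approximate a class of large capacity. Since our bounds ignore width, this comparison yields lower bounds on depth.

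3. *The maximum function.* Approximating the maximum of $N$ numbers in $[-1,1]$ within $1/100$ requires $\Omega(\sqrt N)$ layers. Accuracy $1/\ln N$ requires $\tilde\Omega(N)$ layers, and $N-1$ layers give an exact representation.

4. *Universal approximation.* For $d\ge5$, no fixed depth is universal. Accuracy of order $1/d$ already requires depth exponential in $d$. We determine the exponent of $1/\varepsilon$ in the necessary depth up to an additive constant of $2$.

### 1.2 Comparison with existing work on capacity and depth bounds

**Parameter counts vs. width-free bounds.** The pseudo-dimension of a network can be bounded by counting parameters and arithmetic operations (Goldberg & Jerrum, 1995). For ReLU networks, Bartlett et al. (2019) prove an upper bound of $\mathcal O(WL\log W)$ and a lower bound of $\Omega(WL\log(W/L))$. Their construction uses negative weights. We attain the same lower bound with nonnegative weights, so pseudo-dimension does not reveal a benefit of convexity.

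**Weight norms vs. Lipschitz constants.** Existing bounds with little or no dependence on width involve path norms or products of matrix norms (Neyshabur et al., 2015; Bartlett et al., 2017; Golowich et al., 2018). These can far exceed the Lipschitz constant of the network. We use the Lipschitz constant itself. For one hidden layer, the underlying geometry is that of zonoids (cf. Bach, 2017).

**Exact vs. approximate representation.** The closest results are those of Valerdi (2024) and Bakaev et al. (2025). They show that ReLU ICNNs of fixed depth cannot represent all convex piecewise linear functions. Bakaev et al. also show that the exact maximum of $N$ numbers requires depth linear in $N$. Their inapproximability result for the maximum concerns the weaker model of monotone ReLU networks. To our knowledge, no lower bound growing with $N$ or $1/\varepsilon$ was known for the depth of approximating ICNNs of unrestricted width.

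**Size vs. depth.** Hertrich & Loho (2024) derive exponential size lower bounds for ICNNs from extension complexity, including bounds for approximation. A sufficiently wide network meets such a requirement. Our lower bounds hold at every width.

### 1.3 Organization

Section 2 defines the model and states the sample complexity bounds. Section 3 applies them to approximation, and Section 4 concludes. Appendix A gives further background. Appendix B contains the full proofs.

## 2 Learning of input convex networks

All upper bounds below hold for every distribution of inputs on the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. We write $|x|$ for the Euclidean norm and $c,C$ for positive absolute constants.

### 2.1 Mathematical preliminaries

**Definition 2.1 (ICNN).** An ICNN has $L\ge1$ hidden layers, each with finitely many units. A unit $h$ computes
$$
h(x)=\psi_h\Big(\langle a_h,x\rangle+b_h+\sum_{h'}w_{hh'}h'(x)\Big).
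$$
The sum runs over units in earlier layers, $w_{hh'}\ge0$, and $\psi_h:\mathbb R\to\mathbb R$ is convex and nondecreasing. The output is an affine function of $x$ plus a nonnegative combination of units. We denote the set of all resulting functions by $\mathcal F_L$.

The definition permits ReLU, softplus and exponential activations, different activations at different units, and residual connections.

**Statistical setting.** Let
$$
\mathcal F_L^{\rm Lip}=\{f\in\mathcal F_L:\ f\text{ is 1-Lipschitz on }\mathbb R^d,\ |f(0)|\le1\}.
$$
A learner receives $n$ independent samples from a distribution on $\mathbb B\times[-1,1]$. The error of a predictor $f$ is $\mathbb E|f(x)-y|$. Its excess error is the amount by which this exceeds the infimum over $\mathcal F_L^{\rm Lip}$. The *sample complexity* $n_{d,L}(\varepsilon)$ is the least $n$ for which some learner has expected excess error at most $\varepsilon$ under every distribution.

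**Definition 2.2 (Rademacher complexity).** For points $x_1,\dots,x_n$ and independent uniform signs $\sigma_i$, let
$$
\hat{\mathfrak R}(\mathcal G)=\frac1n\,\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^n\sigma_ig(x_i).
$$
We write $\mathfrak R_n(\mathcal G)$ for its supremum over $x_1,\dots,x_n\in\mathbb B$.

**Theorem 2.3 (Learning by empirical error minimization).** *If $\mathfrak R_n(\mathcal F_L^{\rm Lip})\le\varepsilon/4$, then $n_{d,L}(\varepsilon)\le n$.*

*Proof.* Minimize the empirical error to within $\varepsilon/2$. By symmetrization and contraction, the expected excess error is at most $2\mathfrak R_n+\varepsilon/2$; see Shalev-Shwartz & Ben-David (2014, Chapter 26). ∎

### 2.2 Upper bounds for ICNN sample complexity

#### 2.2.1 Bound for Lipschitz ICNNs

**Theorem 2.4 (Lipschitz ICNNs).** *For all $d,L,n\ge1$,*
$$
\mathfrak R_n(\mathcal F_L^{\rm Lip})\le18L\sqrt{d/n}.
$$
*Hence $n_{d,L}(\varepsilon)=\mathcal O(dL^2/\varepsilon^2)$.*

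*Proof.* We measure each unit by the Gaussian width of its set of slopes. This quantity adds over sums and cannot decrease under a ReLU. See Appendix B.2. ∎

At fixed depth, the number of samples is thus of the same order as for an unconstrained linear classifier in $\mathbb R^d$.

#### 2.2.2 Bound for locally bounded ICNNs

The next theorem improves the dependence on depth and only restricts the function on a bounded region. Both features are needed in Section 3.

**Theorem 2.5 (Locally bounded ICNNs).** *Let $0<\rho\le1/3$ and $R=15\sqrt{d\ln(50n)}/\rho$. Let $\mathcal G$ consist of the functions that*

1. *are computed by an ICNN with $L$ hidden layers, and*
2. *have absolute value at most $M$ on $R\mathbb B$.*

*Then*
$$
\mathfrak R_n(\mathcal G)\le32Mn^{3\rho}\sqrt{\frac{dL\ln(3n)}{n}}.
$$
*Consequently, $n_{d,L}(\varepsilon)=\tilde{\mathcal O}(d^2L/\varepsilon^2)$.*

*Proof.* On the sample, we rewrite the network as $L$ rounds of averaging and taking minima with uniformly bounded affine functions. See Appendices B.3 and B.4. ∎

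Together, the theorems show that (1) polynomial depth implies polynomial sample complexity, (2) adding units to existing layers leaves the guarantee unchanged as long as the Lipschitz condition holds, and (3) learning the activation functions costs no further samples in these bounds.

### 2.3 Lower bounds for ICNN sample complexity

**Theorem 2.6 (Lower bound for Lipschitz ICNNs).** *If $d\ge2$, $L\le e^{d/48}$ and $0<\varepsilon\le c/\sqrt{\ln(2L)}$, then*
$$
n_{d,L}(\varepsilon)\ge\frac{c\,dL}{\varepsilon^2\ln^2(2L)}.
$$

*Proof.* An average of maxima shatters $\Omega(dL)$ points with margin $\Omega(1/\sqrt{\ln(2L)})$. See Appendix B.5. ∎

For fixed $L$, large $d$ and small $\varepsilon$, the sample complexity is therefore $\Theta(d/\varepsilon^2)$.

The next result shows that sign constraints alone bring no comparable saving. The *pseudo-dimension* of a class is the largest number of points on which it realizes all sign patterns relative to some fixed thresholds.

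**Theorem 2.7 (Pseudo-dimension).** *For $L\ge3$ and $W\ge CL$, there is a ReLU architecture with*

1. *at most $L$ hidden layers,*
2. *at most $W$ weights and biases, and*
3. *all weights restricted to be nonnegative,*

*whose pseudo-dimension is at least $cWL\log(W/L)$.*

*Proof.* We extract digits by iterating a convex, monotone map of the plane. See Appendix B.6. ∎

By the upper bound of Bartlett et al. (2019), this order is optimal whenever $L\le W^{0.99}$.

## 3 Application of ICNN sample complexity bounds to approximating convex functions

### 3.1 Problem statement

For an affine function $\ell$, we have $\max\{g,\ell\}=\ell+(g-\ell)_+$. A maximum of $N$ affine functions is therefore computed by a ReLU ICNN with $N-1$ layers of width one. We ask how many of these layers can be saved by allowing an approximation error, arbitrary activations and arbitrary width.

Let $L^*(d,\varepsilon)$ be the least $L\ge1$ such that every 1-Lipschitz convex function on $\mathbb R^d$ is within $\varepsilon$ of a member of $\mathcal F_L$, uniformly on $\mathbb B$.

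### 3.2 Approximating the maximum function

**Theorem 3.1.** *Let $N\ge2$ and $0<\varepsilon\le1/12$. If an ICNN with $L$ hidden layers approximates $\max\{x_1,\dots,x_N\}$ within $\varepsilon$ on $[-1,1]^N$, then*
$$
L\ge\frac{c\,\varepsilon^4N^{1-48\varepsilon}}{\ln^2N}.
$$

*Proof.* Flipping the signs of the inputs produces a class of large Rademacher complexity. See Appendix B.7. ∎

For large $N$ and $\varepsilon=1/\ln N$, the bound is $\Omega(N/\ln^6N)$. The width-one construction is then optimal up to logarithmic factors.

### 3.3 Approximating all Lipschitz convex functions

**Theorem 3.2.** *For $0<\varepsilon\le1$, we have $L^*(d,\varepsilon)\le(9/\varepsilon)^{d/2}$. Conversely,*

1. *for fixed $d\ge5$ and $\varepsilon\to0$, we have $L^*(d,\varepsilon)\ge\varepsilon^{-(d/2-2)+o(1)}$;*
2. *for every $d$, we have $L^*(d,c/d)\ge c\,2^{d/2}/d^4$.*

*Proof.* We apply Theorem 2.5 to perturbed tangent planes of a paraboloid. See Appendix B.8. ∎

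### 3.4 Discussion of findings

**Comparison with other architectures.** Unconstrained ReLU networks represent every continuous piecewise linear function with two hidden layers (Brunck et al., 2026). Convex networks whose units may take the maximum of two hidden functions compute the maximum of $N$ numbers in $\lceil\log_2N\rceil$ layers. Theorem 3.1 shows that no choice of scalar activations gives ICNNs a comparable ability.

**Role of the radius.** The radius in Theorem 2.5 cannot be replaced by a constant $R\ge1$. For such $R$, there are $e^{\Omega(d)}$ unit vectors $x_i$ with pairwise inner products at most $1/(8R^2)$. The one-layer networks
$$
f_S(x)=\sum_{i\in S}(\langle x_i,x\rangle-1/2)_+
$$
take the value $1/2$ at $x_i$ for $i\in S$ and the value $0$ for $i\notin S$. Suppose that $k$ terms are active at a point of $R\mathbb B$, with total gradient $g$. Then $k/2\le R|g|$ and $|g|^2\le k+k^2/(8R^2)$, which gives $k\le8R^2$ and $|g|\le4R$. These functions are thus uniformly bounded on $R\mathbb B$ and shatter exponentially many points.

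**Remaining gaps.** Our sample complexity bounds differ by a factor of $\min\{d,L\}$, apart from logarithms. The exponents in Theorem 3.2 differ by $2$, and we obtain no growing depth bound for $d\le4$. We leave these gaps open.

## 4 Conclusion

The sample complexity of Lipschitz ICNNs is polynomial in depth and input dimension, regardless of width, weights and activations. ICNNs of moderate depth therefore avoid the curse of dimensionality of convex regression. The same bound limits what they can approximate. The maximum function needs nearly linear depth at inverse-logarithmic accuracy, and universal approximation needs exponential depth at inverse-polynomial accuracy.

## A Related work on input convex networks

**Applications.** Amos et al. (2017) introduced ICNNs so that inference becomes a convex optimization problem. Chen et al. (2019) use them for control. Gradients of ICNNs serve as transport maps (Makkuva et al., 2020) and normalizing flows (Huang et al., 2021). For a transport map, our Lipschitz condition says that the map takes its values in the unit ball.

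**Expressivity.** Gagneux et al. (2025) show that a ReLU network can compute a convex function that no ICNN of the same architecture computes. The correspondence between convex piecewise linear functions and polytopes, which we use in Appendix B.2, also underlies Valerdi (2024), Hertrich & Loho (2024) and Bakaev et al. (2025). Deriving approximation lower bounds from capacity bounds is a standard method; see Yarotsky (2017).

## B Proofs

### B.1 Proof technique and preliminaries

**Rademacher calculus.** We identify a function with its vector of values on the sample. The quantity $\hat{\mathfrak R}$ is unchanged by taking convex hulls, by negation and by adding a fixed vector. It is additive over sums of classes and does not increase under composition with a 1-Lipschitz function (Shalev-Shwartz & Ben-David, 2014, Chapter 26). Since $\max\{g,h\}=(g+h+|g-h|)/2$,
$$
\hat{\mathfrak R}\big(\{\max\{g,h\}:g\in\mathcal G,\ h\in\mathcal H\}\big)\le\hat{\mathfrak R}(\mathcal G)+\hat{\mathfrak R}(\mathcal H).\tag{B.1}
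$$
On $\mathbb B$, affine functions with slope of norm at most $a$ and intercept in $[-b,b]$ have complexity at most $(a+b)/\sqrt n$.

**General activations vs. maxima.** Let $\mathcal C_0$ be the affine functions. Let $\mathcal C_l$ consist of the finite sums
$$
g_0+\sum_j\max\{g_j,\ell_j\},\qquad g_0,g_j\in\mathcal C_{l-1},\quad\ell_j\text{ affine}.
$$
These classes form an increasing sequence of convex cones.

**Lemma B.1.** *For every $f\in\mathcal F_L$ and nonempty finite $X\subset\mathbb R^d$, there is $\tilde f\in\mathcal C_L$ with $\tilde f\le f$ everywhere and $\tilde f=f$ on $X$. If $f$ is 1-Lipschitz, so is $\tilde f$.*

*Proof.* On $X$, each activation $\psi$ is evaluated at finitely many arguments. Choose a supporting line at each of them and replace $\psi$ by the maximum $\tilde\psi$ of these lines. Then $\tilde\psi\le\psi$, with equality at those arguments. By monotonicity and induction over the layers, the value of each unit does not increase anywhere and is unchanged on $X$.

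We can write $\tilde\psi(t)=b+a_0t+\sum_ka_k(t-t_k)_+$ with $a_0,a_k\ge0$. Thus the new units in layer $l$ belong to $\mathcal C_l$. Finally, a convex function bounded above by $f(0)+|x|$ has only subgradients of norm at most one. ∎

### B.2 Proof of Theorem 2.4

Each $f\in\mathcal C_l$ is a maximum of finitely many affine functions. Let $P(f)$ be the convex hull of their slopes. Its support function is $f^\infty(y)=\lim_{t\to\infty}f(ty)/t$. For a standard Gaussian vector $\xi$, define the Gaussian width and the Steiner point by
$$
w(f)=\mathbb Ef^\infty(\xi),\qquad s(f)=\mathbb E\nabla f^\infty(\xi)\in P(f).
$$
Both are additive and positively homogeneous in $f$. Moreover, $w$ vanishes on affine functions and $w(g)\le w(\max\{g,\ell\})$.

For $a,a'\in P(f)$, we have $w(f)\ge\mathbb E\max\{\langle a,\xi\rangle,\langle a',\xi\rangle\}=|a-a'|/\sqrt{2\pi}$. Hence
$$
\operatorname{diam}P(f)\le Dw(f),\qquad D=\sqrt{2\pi}.\tag{B.2}
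$$
In particular, $w(f)=0$ only if $f$ is affine.

Put $Tf=f-f(0)-\langle s(f),\cdot\rangle$ and
$$
\mathcal K_l=\{Tf:\ f\in\mathcal C_l,\ w(f)\le1\}.
$$
Then $\mathcal K_0=\{0\}$. Normalizing each nonaffine summand by its width shows that $\mathcal K_l$ lies in the convex hull of $\mathcal K_{l-1}$ and of the functions $Th$ with
$$
h=\max\{g,\ell\},\qquad g\in\mathcal C_{l-1},\qquad w(h)\le1.
$$

Fix such an $h$. Subtracting the same affine function from $g$ and $\ell$ changes neither $Th$ nor $w(h)$. We may thus assume $g=Tg\in\mathcal K_{l-1}$. Then $0=s(g)\in P(g)\subseteq P(h)$. By (B.2), the slope of $\ell$ and the vector $s(h)$ have norm at most $D$, and $|g|\le D$ on $\mathbb B$.

Let $\ell'$ be obtained by clipping the intercept of $\ell$ to $[-2D,2D]$. If $\ell(0)>2D$, both $\ell$ and $\ell'$ are at least $g$ on $\mathbb B$. If $\ell(0)<-2D$, both are at most $g$ there. In every case, clipping changes $h$ on $\mathbb B$ only by a constant. Therefore, on $\mathbb B$,
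$$
Th=\max\{g,\ell'\}-\ell'',\qquad\ell''=\max\{0,\ell'(0)\}+\langle s(h),\cdot\rangle.
$$
Both $\ell'$ and $\ell''$ have slope of norm at most $D$ and intercept in $[-2D,2D]$. Members of $\mathcal K_{l-1}$ also have this form, with $\ell'=-2D$ and $\ell''=0$. By (B.1),
$$
\hat{\mathfrak R}(\mathcal K_l)\le\hat{\mathfrak R}(\mathcal K_{l-1})+6D/\sqrt n.
$$

Now let $f\in\mathcal F_L^{\rm Lip}$. By Lemma B.1, applied to the sample and the origin, we may assume $f\in\mathcal C_L$. Then $w(f)\le\mathbb E|\xi|\le\sqrt d$ and $|s(f)|\le1$, so $Tf\in\sqrt d\,\mathcal K_L$. Thus
$$
\hat{\mathfrak R}(\mathcal F_L^{\rm Lip})\le\frac{6DL\sqrt d+2}{\sqrt n}\le18L\sqrt{d/n}.
$$
Theorem 2.3 gives the sample complexity. ∎

### B.3 A general bound for bounded ICNNs

Fix points $x_1,\dots,x_n\in\mathbb R^d$ and $0<\rho\le1/3$. A *$\rho$-kernel* is a pair consisting of a bounded random point $Y\in\mathbb R^d$ and a random vector $K\in[1-\rho,1+\rho]^n$ such that
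$$
\mathbb EK_i=1,\qquad\mathbb E[K_iY]=x_i\qquad(i=1,\dots,n).
$$
Each sample point is thus the mean of a slight reweighting of one common distribution.

Let $\mathcal V\subset\mathbb R^n$ be the closed convex cone generated by the values of $K$. It contains $\mathbf 1=\mathbb EK$. Let $\mathcal N(\alpha)$ be the least size of a subset of $[0,1]^n$ that approximates every member of $\mathcal V\cap[0,1]^n$ within $\alpha$ in the maximum norm.

**Proposition B.2.** *Let $\mathcal G$ consist of the $f\in\mathcal F_L$ with $f(Y)\le M$ almost surely and $f(x_i)\ge-M$ for all $i$. For every $\alpha>0$,*
$$
\hat{\mathfrak R}(\mathcal G)\le8Mn^{3\rho}\left(\alpha+\sqrt{\frac{2(L+1)\ln\mathcal N(\alpha)}{n}}\right).
$$

The proof consists of three lemmas. All minima and inequalities between vectors are coordinatewise.

Put $\kappa=(1+\rho)/(1-\rho)$, so that $\kappa\le2$ and $\kappa-1\le3\rho$. Call $u\ge0$ *balanced* if $\max_iu_i\le\kappa\min_iu_i$. The balanced vectors form a closed convex cone that contains $\mathcal V$ and is closed under minima.

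Let $\mathcal D_0=\mathcal V$. Let $\mathcal D_l$ consist of the finite sums of vectors $\min\{u,v\}$ with $u\in\mathcal D_{l-1}$ and $v\in\mathcal V$. These are convex cones of balanced vectors. They increase with $l$, because $v$ can be a large multiple of $\mathbf 1$.

**Lemma B.3.** *If $f\in\mathcal C_l$ and $f(Y)\le M$ almost surely, then $M\mathbf 1-f\in\mathcal D_l$.*

*Proof.* Define $Hg=\mathbb E[g(Y)K]\in\mathbb R^n$. We have $H\ell=\ell$ for affine $\ell$, and $Hg\in\mathcal V$ whenever $g(Y)\ge0$ almost surely.

The linear map $Jg=Hg-g$ vanishes on $\mathcal C_0$. For $h=\max\{g,\ell\}$,
$$
Jh=\min\{Hh-g,\ Hh-\ell\}=\min\{Jg+H(h-g),\ H(h-\ell)\}.
$$
Both $h-g$ and $h-\ell$ are nonnegative. Induction therefore gives $J(\mathcal C_l)\subseteq\mathcal D_l$. Finally, $M\mathbf 1-f=H(M-f)+Jf\in\mathcal D_l$. ∎

The vectors inside this representation could be much larger than its value. Losing a constant factor in each layer would give a bound exponential in $L$. The next lemma avoids this loss: the scale grows only when the set of relevant sample points shrinks.

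For $\Gamma\ge0$, define
$$
\mathcal S_0(\Gamma)=\mathcal V\cap[0,\Gamma]^n,\qquad
\mathcal S_l(\Gamma)=\operatorname{conv}\big\{\min\{u,v\}:u\in\mathcal S_{l-1}(\Gamma),\ v\in\mathcal S_0(\Gamma)\big\}.
$$
These sets increase with $l$ and satisfy $\mathcal S_l(\Gamma)=\Gamma\mathcal S_l(1)$. For nonempty $A\subseteq\{1,\dots,n\}$, let $\bar u_A$ be the mean of $u$ over $A$.

**Lemma B.4.** *Let $u\in\mathcal D_l$, let $A$ be nonempty, and let $\Gamma\ge\kappa^2\bar u_A|A|^{\kappa-1}$. Then there is $\tilde u\in\mathcal S_l(\Gamma)$ with $\tilde u\ge u$ in all coordinates and $\tilde u=u$ on $A$.*

*Proof.* We use induction on $l$. For $l=0$, take $\tilde u=u$, whose entries are at most $\kappa\bar u_A$.

Let $l\ge1$ and $u\ne0$, since the zero vector is immediate. Write $u=\sum_ju^{(j)}$ as a sum of nonzero minima. Each summand is balanced and hence strictly positive. With $p_j=\bar u^{(j)}_A/\bar u_A$, the vector $u$ is a convex combination of the vectors $u^{(j)}/p_j$. Each of these has mean $\bar u_A$ on $A$. As $\mathcal S_l(\Gamma)$ is convex, it suffices to treat
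$$
u=\min\{u',v\},\qquad u'\in\mathcal D_{l-1},\quad v\in\mathcal V.
$$

Let $A'=\{i\in A:u'_i<v_i\}$. If $A'=A$, apply the induction hypothesis to $u'$ and $A$, and use $u'\ge u$.

Otherwise $v_i=u_i$ for some $i\in A$. Since $v$ and $u$ are balanced, every entry of $v$ is at most $\kappa u_i\le\kappa^2\bar u_A$. Thus $v\in\mathcal S_0(\Gamma)$. If $A'$ is empty, take $\tilde u=v$.

In the remaining case, put $\theta=|A'|/|A|\in(0,1)$. Balance gives
$$
\bar u_{A'}-\bar u_A=(1-\theta)(\bar u_{A'}-\bar u_{A\setminus A'})\le(1-\theta)(\kappa-1)\bar u_A.
$$
Since $1+(\kappa-1)(1-\theta)\le e^{(\kappa-1)(1-\theta)}\le\theta^{-(\kappa-1)}$, we obtain
$$
\bar u_{A'}|A'|^{\kappa-1}\le\bar u_A|A|^{\kappa-1}.
$$
We have $u'=u$ on $A'$, so the induction hypothesis applies to $u'$ and $A'$ with the same $\Gamma$. Let $\tilde u'$ be the resulting vector and put $\tilde u=\min\{\tilde u',v\}$.

Then $\tilde u\in\mathcal S_l(\Gamma)$ and $\tilde u\ge u$. Equality holds on $A'$ because $\tilde u'=u'$ there. It holds on $A\setminus A'$ because $\tilde u\le v=u$ there. ∎

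The last lemma removes the layers inside an exponential moment, a device due to Golowich et al. (2018).

**Lemma B.5.** *We have $\hat{\mathfrak R}(\mathcal S_L(1))\le\alpha+\sqrt{2(L+1)\ln\mathcal N(\alpha)/n}$.*

*Proof.* For $\lambda>0$ and nonempty $G\subseteq[0,1]^n$, put
$$
\Phi(G)=\mathbb E\sup_{u\in G}e^{\lambda\langle\sigma,u\rangle}.
$$
This quantity is unchanged by taking convex hulls and is subadditive over unions. We claim that, for fixed $v\in[0,1]^n$,
$$
\Phi\big(\{\min\{u,v\}:u\in G\}\big)\le\Phi(G).\tag{B.3}
$$

This is a case of the contraction principle of Ledoux & Talagrand (1991), which we verify directly. Truncate one coordinate at a time, at a level $b\ge0$, and condition on the other signs. Each member of the class then has a value $t\ge0$ in this coordinate and a positive factor $a$ from the others. For any two members $(a,t)$ and $(a',t')$, we must bound
$$
Q=ae^{\lambda\min\{t,b\}}+a'e^{-\lambda\min\{t',b\}}
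$$
by $\sup ae^{\lambda t}+\sup ae^{-\lambda t}$, where both suprema run over the class. There are three cases.

- If $t'\le b$, then $Q\le ae^{\lambda t}+a'e^{-\lambda t'}$.
- If $t'>b$ and $a'\le a$, then $Q\le2a\cosh(\lambda\min\{t,b\})\le2a\cosh(\lambda t)$.
- If $t'>b$ and $a'>a$, then $Q\le2a'\cosh(\lambda b)\le2a'\cosh(\lambda t')$.

This proves (B.3).

Let $\mathcal S_0'\subset[0,1]^n$ be a cover of $\mathcal S_0(1)$ of size $\mathcal N(\alpha)$. Define $\mathcal S_l'$ by the same recursion as $\mathcal S_l(1)$, with $\mathcal S_0'$ in place of $\mathcal S_0(1)$. Changing every argument of a minimum or an average by at most $\alpha$ changes the result by at most $\alpha$. Hence $\mathcal S_L'$ approximates $\mathcal S_L(1)$ within $\alpha$.

By (B.3), $\Phi(\mathcal S_l')\le\mathcal N(\alpha)\Phi(\mathcal S_{l-1}')$. Also $\Phi(\mathcal S_0')\le\mathcal N(\alpha)e^{\lambda^2n/2}$. Jensen's inequality yields
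$$
n\hat{\mathfrak R}(\mathcal S_L')\le\frac{(L+1)\ln\mathcal N(\alpha)}{\lambda}+\frac{\lambda n}{2}.
$$
Optimizing over $\lambda$ completes the proof. ∎

*Proof of Proposition B.2.* Let $f\in\mathcal G$. By Lemma B.1, we may assume $f\in\mathcal C_L$ while keeping its sample values and both bounds. By Lemma B.3, $u=M\mathbf 1-f$ belongs to $\mathcal D_L$, and its entries are at most $2M$. Lemma B.4 with $A=\{1,\dots,n\}$ gives $u\in\mathcal S_L(8Mn^{3\rho})$. Now apply Lemma B.5. ∎

### B.4 Proof of Theorem 2.5

Fix $x_1,\dots,x_n\in\mathbb B$. We construct a $\rho$-kernel with $Y\in R\mathbb B$.

Let $\xi$ be a standard Gaussian vector and $t=\sqrt{2\ln(50n)}$. Let $E$ be the event that $|\xi|\le5\sqrt d$ and $|\langle x_i,\xi\rangle|\le t$ for all $i$. Markov's inequality and the Gaussian tail bound give $\Pr(E^c)\le2/25<1/12$.

The vector $\zeta=\xi\mathbf 1_E$ is symmetric. Put $\Sigma=\mathbb E\zeta\zeta^\top$. For each unit vector $a$, the Cauchy–Schwarz inequality gives
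$$
a^\top\Sigma a=1-\mathbb E\big[\langle a,\xi\rangle^2\mathbf 1_{E^c}\big]\ge1-\sqrt{3\Pr(E^c)}\ge\tfrac12.
$$
Define
$$
Y=\frac t\rho\,\Sigma^{-1}\zeta,\qquad K_i=1+\frac\rho t\langle x_i,\zeta\rangle.
$$
Then $|K_i-1|\le\rho$, $\mathbb EK_i=1$ and $\mathbb E[K_iY]=\Sigma^{-1}\Sigma x_i=x_i$. Furthermore, $|Y|\le10t\sqrt d/\rho\le R$.

The cone $\mathcal V$ lies in a subspace of dimension at most $d+1$. The volume bound for nets in a normed space gives $\mathcal N(1/n)\le(1+2n)^{d+1}\le(3n)^{d+1}$. Since $(L+1)(d+1)\le4dL$, Proposition B.2 yields
$$
\hat{\mathfrak R}(\mathcal G)\le8Mn^{3\rho}(1+\sqrt8)\sqrt{dL\ln(3n)/n},
$$
which proves the first claim.

For $\mathcal F_L^{\rm Lip}$, take $\rho=1/\ln(50n)$ and $M=R+1$. Then $n^{3\rho}\le e^3$, and
$$
\mathfrak R_n(\mathcal F_L^{\rm Lip})\le Cd\sqrt{L/n}\,\ln^2(50n).
$$
Theorem 2.3 gives the second claim. ∎

### B.5 Proof of Theorem 2.6

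**A shattered set.** Let $k=\lfloor d/2\rfloor\ge d/3$ and $m=\lceil L/2\rceil\le e^{k/16}$. There are unit vectors $c_1,\dots,c_m\in\mathbb R^k$ with pairwise inner products at most $1/2$. Indeed, for random normalized sign vectors, each pair violates this condition with probability at most $e^{-k/8}$.

Write an input as $(x',x'')\in\mathbb R^k\times\mathbb R^k$, ignoring one coordinate if $d$ is odd. Given sets $S_1,\dots,S_m\subseteq\{1,\dots,k\}$, define
$$
g(x',x'')=2^{-k}\sum_{\tau\in\{\pm1\}^k}\ \max_{t\le m}\Big(2\langle c_t,x'\rangle+\Big|\sum_{j\in S_t}\tau_jx''_j\Big|\Big).
$$
Each summand is a maximum of $2m$ linear functions. Since $2m-1\le L$, we have $g\in\mathcal F_L$.

The bound on the expected maximum of $2m$ sub-Gaussian variables gives $g(x)\le\Lambda|x|$, where $\Lambda=2+\sqrt{2\ln(2m)}$. As $g$ is sublinear, it is $\Lambda$-Lipschitz.

At $(c_t,e_j)$, the term with index $t$ equals $2+\mathbf 1[j\in S_t]$, and all other terms are at most $2$. Hence $(g-5/8)/\Lambda$ belongs to $\mathcal F_L^{\rm Lip}$ and takes arbitrarily prescribed values $\pm\gamma$ on the points $(c_t,e_j)/4\in\mathbb B$, where $\gamma=1/(8\Lambda)$. Denote these points by $z_1,\dots,z_V$, with $V=mk\ge dL/6$.

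**Reduction to testing.** We use Assouad's method. Put $\beta=4\varepsilon/\gamma$, which is at most $1/2$ if $c$ is small enough. Draw $s\in\{\pm1\}^V$ uniformly. Let the input be uniform on the points $z_j$, and let the label $y\in\{\pm1\}$ have conditional mean $\beta s_j$ at $z_j$.

We may clip any predictor $\hat f$ to $[-1,1]$, since this does not increase its error. Its error is then
$$
1-\frac\beta V\sum_js_j\hat f(z_j).
$$
Some member of $\mathcal F_L^{\rm Lip}$ has error $1-\beta\gamma$.

Changing one sign $s_j$ changes the law of the $n$ samples by a Kullback–Leibler divergence of
$$
\frac nV\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{4n\beta^2}{V}.
$$
By Pinsker's inequality, $\mathbb E[s_j\hat f(z_j)]\le\beta\sqrt{2n/V}$. This is at most $\gamma/2$ whenever $n\le V\gamma^4/(128\varepsilon^2)$. For such $n$, the expected excess error, averaged over $s$, is at least $\beta\gamma/2=2\varepsilon$. The theorem follows because $\gamma^4\ge c/\ln^2(2L)$. ∎

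### B.6 Proof of Theorem 2.7

As in Bartlett et al. (1998, 2019), we store many labels in a few weights and decode them layer by layer. Their decoders subtract extracted digits. We instead use a convex, monotone map that stretches each of several small discs over all of them, in the manner of Smale's (1967) horseshoe.

**The decoder.** Let $r=2^q$ with $q\ge1$. Choose distinct unit vectors $p_k\in(0,1)^2$, indexed by $k\in\{0,1\}^q$. Choose $\eta>0$ with $\langle p_k,p_{k'}\rangle<1-\eta$ for $k\ne k'$, and set
$$
\chi_k(z)=\frac{(\langle p_k,z\rangle-1+\eta)_+}{\eta}.
$$
On a sufficiently small disc $U_k\subset(0,1)^2$ centered at $p_k$, we have $\chi_k\in[1/2,3/2]$ and $\chi_{k'}=0$ for $k'\ne k$. With $\mathbf 1=(1,1)$ and $\lambda>0$, define
$$
F(z)=\lambda\Big(z-\mathbf 1+\sum_k\chi_k(z)(\mathbf 1-p_k)\Big).
$$
All weights in this expression are nonnegative; only the biases are negative. On $U_k$,
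$$
F(z)=\lambda\big(I+\eta^{-1}(\mathbf 1-p_k)p_k^\top\big)(z-p_k).
$$
The matrix in parentheses has determinant $1+\langle p_k,\mathbf 1-p_k\rangle/\eta>0$. For large $\lambda$, every $F(U_k)$ therefore contains $[0,1]^2$.

Taking preimages backwards shows that every sequence $k_1,\dots,k_T$ has a starting point $z_1$ whose iterates $z_{t+1}=F(z_t)$ satisfy $z_t\in U_{k_t}$ for all $t\le T$.

**The network.** The input is $(x,x')\in\mathbb R^m\times\mathbb R^{Tq}$. The first layer computes $z_1=(\Theta x)_+$, where the $m$ columns of $\Theta$ are starting points of arbitrarily chosen sequences. For each $t\le T$, further units compute the values $\chi_k(z_t)$, the state $z_{t+1}=(F(z_t))_+$, and
$$
y_{t,s}=\Big(\sum_{k:\ \text{bit }s\text{ of }k\text{ is }1}\chi_k(z_t)+2x'_{t,s}-2\Big)_+\qquad(s=1,\dots,q).
$$
The output is $\sum_{t,s}y_{t,s}$.

On input $(e_j,e_{t,s})$, only $y_{t,s}$ can be nonzero. It is at least $1/2$ if bit $s$ of symbol $t$ in sequence $j$ equals one, and it is zero otherwise. These $mTq$ inputs are thus shattered at threshold $1/4$.

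The network has $2T+1$ hidden layers and at most $2m+10Trq+3$ parameters. Take $T=\lfloor(L-1)/2\rfloor$ and $m=\lfloor W/5\rfloor$, and let $r$ be the largest power of two not exceeding $\sqrt{W/(20T)}$. For large $C$, there are at most $W$ parameters and $mTq\ge cWL\log(W/L)$. ∎

### B.7 Proof of Theorem 3.1

**A kernel with few values.** Put $n=N$ and $\rho=4\varepsilon\le1/3$. Choose $q$ with $N<2^q\le2N$ and distinct nonzero vectors $b_1,\dots,b_N\in\{0,1\}^q$. For uniform $\omega\in\{0,1\}^q$, let
$$
Y_i=(-1)^{\langle b_i,\omega\rangle},\qquad K_i=1+\rho Y_i.
$$
The variables $Y_i$ are centered and orthonormal. Hence $(Y,K)$ is a $\rho$-kernel for the points $x_i=\rho e_i$.

We bound $\mathcal N(\alpha)$ by Maurey's sampling argument (Pisier, 1981). A vector $v\in\mathcal V\cap[0,1]^N$ equals $\sum_\omega\lambda_\omega K(\omega)$ with $\lambda_\omega\ge0$ and $\sum_\omega\lambda_\omega\le1/(1-\rho)\le3/2$. It is thus a convex combination of $0$ and the vectors $\frac32K(\omega)$. These are at most $3N$ vectors in $[0,2]^N$.

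For $\alpha\le1$, sample $k=\lceil2\ln(3N)/\alpha^2\rceil$ of them independently according to this combination. By Hoeffding's inequality and a union bound, their average is within $\alpha$ of $v$ in every coordinate with positive probability. Clipping all possible averages to $[0,1]^N$ gives
$$
\ln\mathcal N(\alpha)\le k\ln(3N)\le3\ln^2(3N)/\alpha^2.
$$

**Comparison of complexities.** Let $F$ be the approximating network. For $\sigma\in\{\pm1\}^N$, let $f_\sigma(x)=F(\operatorname{diag}(\sigma)x)$. This function belongs to $\mathcal F_L$ and has absolute value at most $2$ on the cube. Its value at $\rho e_i$ is within $\varepsilon$ of $\rho\mathbf 1[\sigma_i=1]$. Consequently,
$$
\hat{\mathfrak R}(\{f_\sigma\})\ge\rho/2-\varepsilon=\varepsilon.
$$
Apply Proposition B.2 with $M=2$ and $\alpha=\varepsilon/(32N^{3\rho})$. Dividing by $16N^{3\rho}$ and using $L+1\le2L$ gives
$$
2\alpha\le\alpha+\sqrt{\frac{12L\ln^2(3N)}{\alpha^2N}}.
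$$
Thus $L\ge\alpha^4N/(12\ln^2(3N))$. Since $12\rho=48\varepsilon$, this is the claim. ∎

### B.8 Proof of Theorem 3.2

**Upper bound.** We recall the argument of Dudley (1974); see also Balázs et al. (2015). Let $f$ be convex and 1-Lipschitz. Choose a subgradient $g(x)$ at each $x\in\mathbb B$, and put $\nu(x)=x+g(x)\in2\mathbb B$.

The set $\nu(\mathbb B)$ contains a $2\sqrt\varepsilon$-net of size at most $(1+2/\sqrt\varepsilon)^d\le(9/\varepsilon)^{d/2}$. If $\nu(x')$ is a net point within $2\sqrt\varepsilon$ of $\nu(x)$, then
$$
0\le f(x)-f(x')-\langle g(x'),x-x'\rangle\le\langle g(x)-g(x'),x-x'\rangle\le\tfrac14|\nu(x)-\nu(x')|^2\le\varepsilon.
$$
The maximum of the corresponding tangent planes therefore approximates $f$ within $\varepsilon$. Section 3.1 converts this maximum into an ICNN of the claimed depth.

**Lower bounds.** Fix $n\ge2$ and $0<\rho\le1/3$. Let $R$ be as in Theorem 2.5 and put $\eta=n^{-1/d}$. A volume comparison gives points $x_1,\dots,x_n\in\mathbb B$ at pairwise distances at least $\eta$. For $\sigma\in\{\pm1\}^n$, define
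$$
g_\sigma(x)=\max_i\Big(\langle x_i,x\rangle-\frac{|x_i|^2}{2}+\frac{\sigma_i\eta^2}{4}\Big).
$$
At $x_i$, the term with index $i$ exceeds the term with index $j\ne i$ by at least $|x_i-x_j|^2/2-\eta^2/2\ge0$. Hence
$$
g_\sigma(x_i)=|x_i|^2/2+\sigma_i\eta^2/4.
$$
The targets $z\mapsto g_\sigma(Rz)/R$ are convex, 1-Lipschitz, and bounded by $3/2$ in absolute value on $\mathbb B$. Put
$$
\varepsilon_n=\frac{\eta^2}{8R}=\frac{\rho\,n^{-2/d}}{120\sqrt{d\ln(50n)}},\qquad L=L^*(d,\varepsilon_n).
$$
Let $F_\sigma\in\mathcal F_L$ approximate the target with index $\sigma$ within $\varepsilon_n$ on $\mathbb B$.

The functions $x\mapsto F_\sigma(x/R)$ belong to $\mathcal F_L$ and have absolute value at most $2$ on $R\mathbb B$. Their values at $x_i$ are within $\varepsilon_n$ of $|x_i|^2/(2R)+2\sigma_i\varepsilon_n$. Their Rademacher complexity is therefore at least $\varepsilon_n$. Theorem 2.5 gives
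$$
L^*(d,\varepsilon_n)\ge\frac{\varepsilon_n^2\,n^{1-6\rho}}{4096\,d\ln(3n)}.\tag{B.4}
$$

For part 1, fix $\rho$ and take the largest $n$ with $\varepsilon_n\ge\varepsilon$. Then $n=\varepsilon^{-d/2+o(1)}$. Since $L^*$ is nonincreasing in $\varepsilon$, (B.4) yields
$$
L^*(d,\varepsilon)\ge\varepsilon^{\,2-(1-6\rho)d/2+o(1)}.
$$
The claim follows because $\rho$ can be arbitrarily small.

For part 2, take $n=2^d$ and $\rho=1/12$. Then $\varepsilon_n\ge c/d$, and (B.4) gives $L^*(d,c/d)\ge c\,2^{d/2}/d^4$ after decreasing $c$. ∎
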